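# Exact Moment Bounds under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ random variables that are $k$-wise independent, lie within distance $1$ of their means, and have average variance at most $\sigma^2<1$. For every even $d$ with $4\le d\le k$, we find the exact maximum of the $d$-th central moment of their sum. It equals the maximum of an explicit polynomial in one variable over an interval. In every maximizer the centered summands share one law, with at most three atoms. This law is symmetric if $1-\sigma^2\le 3/(d-1)$. If $d\le n$ and $1-\sigma^2\ge 3/(d-1)+3/n$, it has two atoms and the bound is a binomial moment. This sharpens a theorem of Skorski, which is tight up to a factor $C^d$, and a bound that follows from work of Bentkus, which is tight up to a factor $2$.

## 1 Introduction

### 1.1 Motivation

Random variables are *$k$-wise independent* if every subfamily of at most $k$ of them is independent. Such families are cheap to generate and are used throughout hashing, derandomization and cryptography. Their sums are usually analyzed by applying Markov's inequality to an even moment of order $d\le k$ [1, 10]. This leads to the following extremal problem, studied by Skorski [11].

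> Let $S=\sum_{i=1}^nX_i$, where the $X_i$ are $k$-wise independent, $|X_i-\mathbb EX_i|\le1$, and the average variance is at most $\sigma^2$. How large can $\mathbb E(S-\mathbb ES)^d$ be?

Skorski found the $d$-th root of the answer up to an absolute constant. For the moment itself, and for the resulting tail estimate, this leaves a factor exponential in $d$. We solve the problem exactly and describe the maximizers.

### 1.2 Our Contribution

We prove:

- an exact formula for the largest moment, for all $n$, all $0<\sigma^2<1$ and all even $4\le d\le k$;
- a comparison of independent centered variables in $[-1,1]$ with iid three-point variables, with no symmetry assumption and no loss in the constant;
- a transition between binomial and symmetric maximizers, located within a window of width $3/n$ when $d\le n$.

From now on we write $s=\sigma^2$ and $x_+=\max(x,0)$. For $0\le s<1$ and $|b|\le s$, define

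$$
Z_{s,b}=\begin{cases}
+1&\text{with probability }\dfrac{s+b}{2(1+b)},\\[2mm]
-b&\text{with probability }\dfrac{1-s}{1-b^2},\\[2mm]
-1&\text{with probability }\dfrac{s-b}{2(1-b)}.
\end{cases}
$$

This variable has mean $0$, variance $s$ and third moment $(1-s)b$. Let $T_b$ be the sum of $n$ independent copies of it.

#### 1.2.1 Exact Bounds for $k$-wise Independent Sums

**Theorem 1 (Largest moment).** *Let $n\ge1$ and $0<s<1$, and let $d$ be even with $4\le d\le k$. Let $\mathcal M=\mathcal M(n,s,d)$ be the supremum of $\mathbb E(S-\mathbb ES)^d$ over all sums $S=\sum_{i=1}^nX_i$ such that*

*(a) the $X_i$ are $k$-wise independent and $|X_i-\mathbb EX_i|\le1$;*

*(b) $\sum_i\mathbb V[X_i]\le ns$.*

*Then*

$$
\mathcal M=\max_{0\le b\le s}\mathbb ET_b^d. \tag{1}
$$

*Such a family attains $\mathcal M$ if and only if all $X_i-\mathbb EX_i$ have the same law $Z_{s,b}$, where $|b|$ is a maximizer in (1). Moreover:*

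*(i) If $1-s\le\frac3{d-1}$, the only maximizer is $b=0$.*

*(ii) If $d\le n$ and $1-s\ge\frac3{d-1}+\frac3n$, the only maximizer is $b=s$, and*

$$
\mathcal M=\frac1{(1+s)^n}\sum_{j=0}^n\binom nj s^j\big((1+s)j-ns\big)^d .
$$

**Remark (Evaluating the formula).** The moment $\mathbb ET_b^d$ is an even polynomial in $b$ of degree at most $d-2$, given by (5) and (7) below. Outside cases (i) and (ii), formula (1) is still exact, but we give the best $b$ in closed form only for $d=6$. That case shows that a window of order $1/n$ between (i) and (ii) is necessary.

**Remark (Other parameters).** For $d=2$ the maximum is $ns$. The condition $d\le n$ in (ii) can fail only if $k>n$, in which case the summands are fully independent.

**Remark (Tails).** Markov's inequality gives $\Pr[|S-\mathbb ES|\ge t]\le\mathcal M/t^d$, with no unspecified constant. Our optimality claim concerns the moment, not this tail probability.

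#### 1.2.2 Techniques

Symmetrization, the main tool of [11], erases odd moments, and these affect the exact answer. We instead fix the total third moment, solve the resulting problem, and optimize the third moment last.

**Reduction to identical summands.** The first step extends the majorization lemma of [11] from symmetric to arbitrary centered summands.

**Lemma 2 (IID majorization without symmetry).** *Let $X_1,\dots,X_n$ be independent and centered, with values in $[-1,1]$, sum $S$ and average variance $s<1$. Define $b$ by $\sum_i\mathbb EX_i^3=n(1-s)b$. Then $|b|\le s$, and for all real $t$ and $p\ge4$,*

$$
\mathbb E(S-t)_+^p\le\mathbb E(T_b-t)_+^p,\qquad \mathbb E(t-S)_+^p\le\mathbb E(t-T_b)_+^p. \tag{2}
$$

*In particular $\mathbb E|S|^p\le\mathbb E|T_b|^p$. Equality in this last inequality holds only if every $X_i$ has the law of $Z_{s,b}$.*

**Remark (The exponent).** The lemma fails for $p=3$. Take $n=2$, $X_1\sim Z_{41/50,\,4/5}$ and $X_2\sim Z_{43/50,\,-4/5}$, so that $s=21/25$ and $b=1/10$. Then $\mathbb ES_+^3=1.5612$, whereas $\mathbb E(T_b)_+^3=1.5612-7/302500$.

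**Remark (Proof idea).** We average the moments of two summands at a time. The identity $2(x+y)=(1+x)(1+y)-(1-x)(1-y)$ expresses the problem for two three-point variables as a difference of two problems for two-point variables. We show that any loss in one of these is covered by a gain in the other.

**Choosing the skewness.** Raising $b$ from $0$ to $s$ increases the odd moments of $Z_{s,b}$ and decreases the even ones. The second step decides which effect is stronger.

**Proposition 3 (Best skewness).** *Let $0<s<1$, let $d\ge4$ be even, and put $F(b)=\mathbb ET_b^d$.*

*(i) If $1-s\le\frac3{d-1}$, then $F(b)<F(0)$ for $0<b\le s$.*

*(ii) If $d\le n$ and $1-s\ge\frac3{d-1}+\frac3n$, then $F'(b)>0$ for $0<b\le s$.*

### 1.3 Related Work

The standard moment bounds under limited independence are due to Schmidt, Siegel and Srinivasan [10] and to Bellare and Rompel [1]. For $d\le n$, Skorski [11] showed that $\mathcal M^{1/d}$ has order $\sqrt{dns}$, $d/\log(d/ns)$ or $(ns)^{1/d}$, depending on the size of $ns$. He also showed that the symmetric law $Z_{s,0}$ attains this order.

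A closer estimate follows from a one-sided comparison of Bentkus [2]; see also Pinelis [7]. For independent centered $X_i\le1$ with average variance at most $s$, it gives $\mathbb E(S-t)_+^p\le\mathbb E(T_s-t)_+^p$ for $p\ge2$. Applying it to $S$ and $-S$ yields

$$
\mathbb ET_s^d\le\mathcal M\le2\,\mathbb E(T_s)_+^d. \tag{3}
$$

This is the sharpest earlier general estimate that we know. It maximizes the two tails separately, so it does not identify a maximizer. Its upper bound is too large by a factor tending to $2$ when $s\to0$ with $n,d$ fixed.

The closest precedent for Lemma 2 is due to Pinelis [9]. He proved that among independent nonnegative $Y_i$ with given total first and second moments, iid two-point variables maximize $\mathbb E(y-\sum_iY_i)_+^3$. We use the same pairwise averaging motion. The first inequality of Claim 6 below follows from his Lemma 3.1. We prove it directly, because the same computation supplies two further estimates that the two-sided problem needs.

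Tail bounds that use skewness appear in [3]. Exact Rosenthal bounds [4, 8] solve a related problem, in which the number of summands is free and a $p$-th moment constraint replaces boundedness. For lower bounds on tails of $k$-wise independent signs, see [5].

### 1.4 Applications

#### 1.4.1 Fourth and Sixth Moments

For $0<s<1$, part (i) gives $\mathcal M(n,s,4)=ns+3n(n-1)s^2$. For $d=6$, put

$$
\tau=5(n-1)(2-5s)-1,\qquad b_*^2=\min(s^2,\tau_+/2).
$$

Then

$$
\mathcal M(n,s,6)=ns+15n(n-1)s^2+15n(n-1)(n-2)s^3+n(1-s)\,b_*^2(\tau-b_*^2).
$$

If $0<\tau<2s^2$, neither the symmetric nor the binomial law is optimal. This happens on an interval of values of $s$ of length $\Theta(1/n)$.

#### 1.4.2 Comparison with Gaussian Moments

If $\max\big(\frac13,\frac{d-4}{d-1}\big)\le s<1$, then for every $n$ the Gaussian moment is an upper bound:

$$
\mathcal M\le(d-1)!!\,(ns)^{d/2}.
$$

For any fixed $0<s<1$ and even $d\ge4$, we also get the worst-case first correction as $n\to\infty$:

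$$
\frac{\mathcal M}{(d-1)!!\,(ns)^{d/2}}=1+\frac{d(d-2)}{72\,ns}\Big[3-9s+(1-s)\big((d-1)(1-s)-3\big)_+\Big]+O(n^{-2}).
$$

#### 1.4.3 Moments of Real Order

For fully independent summands satisfying (a) and (b), and every real $p\ge4$, the maximum of $\mathbb E|S-\mathbb ES|^p$ is $\max_{0\le b\le s}\mathbb E|T_b|^p$.

## 2 Preliminaries

### 2.1 Three-Point Laws

Write $u=1-s$, and let $g[x_0,\dots,x_r]$ denote a divided difference. The definition of $Z_{s,b}$ is equivalent to

$$
\mathbb Eg(Z_{s,b})=\frac{g(1)+g(-1)}2-u\,g[-1,-b,1]. \tag{4}
$$

Hence the moments $m_j=\mathbb EZ_{s,b}^j$ are

$$
m_{2j}=1-uH_j,\qquad m_{2j+1}=ubH_j,\qquad\text{where } H_j=\sum_{i=0}^{j-1}b^{2i}. \tag{5}
$$

**Proposition 4 (Moment estimates).** *For $0<s<1$, $0\le b\le s$ and $j\ge1$,*

$$
m_{2j+1}\ge ub,\qquad \frac{sH_j}j\le m_{2j}\le s. \tag{6}
$$

*Proof.* The first and last bounds follow from $H_j\ge1$. The ratio $m_{2j}/H_j=1/H_j-u$ is smallest at $b=s$, where it equals $s(1+s^{2j-1})/\sum_{i=0}^{2j-1}s^i$. This is at least $s/j$, because $s^i+s^{2j-1-i}\le1+s^{2j-1}$. ∎

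### 2.2 One Summand

The next fact is a case of the classical theory of principal representations [6].

**Proposition 5.** *Let $X\in[-1,1]$ be centered, with variance $s<1$ and $\mathbb EX^3=(1-s)b$. Then $|b|\le s$, and $\mathbb Eg(X)\le\mathbb Eg(Z_{s,b})$ for every $g\in C^3$ with $g'''$ nondecreasing.*

*Proof.* We have $0\le\mathbb E(1\mp X)(X\pm s)^2=(1-s)(s\mp b)$, so $|b|\le s$. Let $q$ be the cubic Hermite interpolant of $g$ at $-1,-b,-b,1$. On $[-1,1]$,

$$
q(x)-g(x)=(1-x^2)(x+b)^2\,g[-1,-b,-b,1,x]\ge0.
$$

Thus $\mathbb Eg(X)\le\mathbb Eq(X)=\mathbb Eq(Z_{s,b})=\mathbb Eg(Z_{s,b})$. ∎

### 2.3 Power Series

For power series in $z$, the symbol $\preceq$ means inequality of all coefficients. It is preserved under multiplication by a series with nonnegative coefficients. We write $[z^m]A$ for a coefficient and abbreviate $\langle A\rangle=[z^d]A$.

Let $\phi(z)=\sum_jm_jz^j/j!$, and let $G$ and $O$ be its even and odd parts. Then

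$$
\mathbb ET_b^d=d!\,\langle\phi^n\rangle. \tag{7}
$$

For $0\le b\le s$, both $G$ and $O$ have nonnegative coefficients.

## 3 Proofs

### 3.1 Proof of Lemma 2

**A pair of two-point variables.** Let $Y_1,Y_2$ be independent, with $Y_i\in\{0,A_i\}$ and $\Pr[Y_i=A_i]=\rho_i>0$, where $A_1\ne A_2$ are positive. The law of $Y_i$ is determined by $u_i=\mathbb EY_i$ and $v_i=\mathbb EY_i^2$, through $A_i=v_i/u_i$ and $\rho_i=u_i^2/v_i$. A dot denotes the derivative in the direction

$$
(\dot u_1,\dot v_1)=-(\dot u_2,\dot v_2)=(u_2-u_1,\ v_2-v_1). \tag{8}
$$

For $j=2,3$, let $L_j(y)$ be the derivative of $\mathbb E(y-Y_1-Y_2)_+^j$ in this direction. As functions of $y$, these satisfy $L_3'=3L_2$ and vanish for $y\le0$. Put

$$
y_0=A_1+A_2,\qquad \chi=(u_2A_1-u_1A_2)(u_1-u_2).
$$

**Claim 6.** *For all $y\le y_0$,*

$$
L_3(y)\ge0,\qquad L_3(y_0)\ge-2\chi,\qquad L_3(y_0)-L_3(y)\ge-2\max(\chi,0).
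$$

*Proof.* The statement is symmetric in the two indices, so assume $A:=A_1>B:=A_2$. Set

$$
\Delta=A-B,\qquad\delta=\rho_2-\rho_1,\qquad\eta=\frac{u_1-u_2}{AB}.
$$

Direct calculation gives $\chi=A^2B^2\delta\eta$ and

$$
\dot\rho_1=\delta-\frac{\rho_2\Delta^2}{A^2},\qquad
\dot\rho_2=-\delta-\frac{\rho_1\Delta^2}{B^2},\qquad
\frac{\rho_1\Delta}B=\delta+A\eta,\qquad
\frac{\rho_2\Delta}A=\delta+B\eta. \tag{9}
$$

Fix $0\le y\le y_0$ and $j\in\{2,3\}$. Let $\psi(x)=(y-x)_+^j$ and $e_i=\mathbb E\psi(Y_i)$.

Let $q$ be the quadratic Hermite interpolant of $\psi$ at $0,A,A$. Since $\psi'$ is concave, for $x\ge0$ we have

$$
\psi(x)-q(x)=x(x-A)^2\psi[0,A,A,x]\le0.
$$

The derivative $\dot e_1$ depends on $\psi$ only through $\psi(0),\psi(A),\psi'(A)$, so it is unchanged when $\psi$ is replaced by $q$. By (8),

$$
\dot e_1=\mathbb Eq(Y_2)-\mathbb Eq(Y_1)\ge e_2-e_1.
$$

In the same way, $\dot e_2\ge e_1-e_2$.

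Both $\psi$ and $\psi'$ vanish at $A+B$. Using (9), we get

$$
\begin{aligned}
L_j(y)&=(1-\rho_2)\dot e_1+(1-\rho_1)\dot e_2-\dot\rho_1\rho_2\psi(B)-\dot\rho_2\rho_1\psi(A)\\
&\ge\delta^2\psi(0)-2\delta\big(\rho_2\psi(B)-\rho_1\psi(A)\big)+\frac{\rho_1^2\Delta^2}{B^2}\psi(A)+\frac{\rho_2^2\Delta^2}{A^2}\psi(B)\\
&=P_j\delta^2-2Q_j\delta\eta+R_j\eta^2,
\end{aligned} \tag{10}
$$

where

$$
P_j=\psi(0)-\frac{A+B}\Delta\big(\psi(B)-\psi(A)\big),\qquad
Q_j=\frac{B^2\psi(B)-A^2\psi(A)}\Delta,\qquad
R_j=A^2\psi(A)+B^2\psi(B).
$$

We show that $P_j,Q_j,R_j\ge0$ and $Q_3^2\le P_3R_3$. The bound $R_j\ge0$ is clear. For the others there are three cases.

*Case $y\le B$.* Here $P_j=y^j$ and $Q_j=R_j=0$.

*Case $B\le y\le A$.* Here $\psi(A)=0$ and $\psi(B)\le(\Delta/A)^2\psi(0)$. Thus $P_j\ge B^2\psi(0)/A^2$, $Q_j\ge0$, and

$$
P_jR_j-Q_j^2=B^2\psi(B)\Big(\psi(0)-\frac{A^2}{\Delta^2}\psi(B)\Big)\ge0.
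$$

*Case $A\le y\le A+B$.* Put $U=y-B$, $V=y-A$ and $h=A+B-y$. These are nonnegative, with $A=U+h$ and $B=V+h$. Then $P_2=h^2$ and $Q_2=h(BU+AV)$. With $a=U+V$ and $c=UV$, expansion gives

$$
\begin{aligned}
P_3&=ha^2+3h^2a+h^3+(a+2h)c,\\
Q_3&=c^2+2hac+h^2(a^2-c),\\
R_3&=ac^2+2hc(U^2+V^2)+h^2(U^3+V^3)\ \ge\ a(c+ha/2)^2.
\end{aligned}
$$

In particular $P_3\ge0$ and $0\le Q_3\le(c+ha)^2$. From $a^2+h^2\ge2ah$ and $a^2\ge4c$ we obtain

$$
aP_3\ge5h^2a^2+2hac+4c^2\ge(c+2ha)^2.
$$

Therefore $P_3R_3\ge\big[(c+2ha)(c+ha/2)\big]^2\ge(c+ha)^4\ge Q_3^2$.

So the quadratic form in (10) is nonnegative for $j=3$, which is the first inequality of the claim.

For $j=2$, (10) gives $L_2\ge-2\chi Q_2/(A^2B^2)$. Since $Q_2\ge0$ and $3\int_0^{y_0}Q_2=Q_3(y_0)=A^2B^2$, the function $3Q_2/(A^2B^2)$ is a probability density on $[0,y_0]$. Integrating $3L_2$ over $[0,y_0]$ and over $[y_+,y_0]$ gives the other two inequalities. ∎

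**A pair of three-point variables.** The set

$$
\Omega=\{(u,w):0\le u\le1,\ |w|\le u(1-u)\}
$$

is compact and convex. For $\omega=(u,w)\in\Omega$ with $u>0$, put $Z(\omega)=Z_{1-u,\,w/u}$. Let $Z(0,0)$ be a uniform random sign. Then $Z(\omega)$ has variance $1-u$ and third moment $w$, and its law is weakly continuous in $\omega$.

**Claim 7.** *Let $f(x)=(x-t)_+^4$ or $f(x)=(t-x)_+^4$, and let $Z_i\sim Z(\omega_i)$, $i=1,2$, be independent. Replacing both $\omega_i$ by $(\omega_1+\omega_2)/2$ does not decrease $\mathbb Ef(Z_1+Z_2)$.*

*Proof.* By reflection it suffices to treat $(x-t)_+^4$. By continuity we may assume that $\omega_1,\omega_2$ are linearly independent.

Move the two points toward their midpoint at equal speeds. Until they meet they remain linearly independent, so $u_i>0$ and the numbers $b_i=w_i/u_i\in(-1,1)$ are distinct. It suffices to show that at each such position the derivative of $\mathbb Ef(Z_1+Z_2)$ in the direction $\dot\omega_1=-\dot\omega_2=\omega_2-\omega_1$ is nonnegative.

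Let $Y_i^\pm$ have the law of $1\mp Z_i$ under the probability measure with density $1\pm Z_i$, independently for $i=1,2$. The weighting removes one atom. Thus $Y_i^\pm$ takes only the values $0$ and $1\pm b_i$, and its first two moments are $u_i$ and $u_i\pm w_i$.

Both pairs $(Y_1^\pm,Y_2^\pm)$ therefore move according to (8). Denote their quantities from Claim 6 by $L_j^\pm$, $y_0^\pm$ and $\chi^\pm$. With $t_0=-b_1-b_2$, we have

$$
y_0^\pm=2\mp t_0,\qquad \chi^++\chi^-=-2(u_1-u_2)^2\le0. \tag{11}
$$

For $g\in C^1$, the identity $2(x+y)=(1+x)(1+y)-(1-x)(1-y)$ gives

$$
2\,\mathbb E\big[(Z_1+Z_2)\,g(Z_1+Z_2)\big]=\mathbb Eg(2-Y_1^+-Y_2^+)-\mathbb Eg(Y_1^-+Y_2^--2). \tag{12}
$$

Let $\mathcal Dg$ be the derivative of (12) along the motion. It is a finite linear combination of values of $g$ and $g'$. It vanishes on polynomials of degree at most two, because the motion preserves the first three moments of $Z_1+Z_2$. On the right of (12), the first argument of $g$ is at least $t_0$ and the second is at most $t_0$.

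We show that $K(r):=\mathcal D\big[(x-r)_+^3\big]$ is nonnegative for every real $r$.

If $r\ge t_0$, the second term of (12) contributes nothing. Hence $K(r)=L_3^+(2-r)\ge0$ by Claim 6.

If $r\le t_0$, we use $(x-r)_+^2=(x-r)^2-(r-x)_+^2$ to get

$$
K'(r)=-3\mathcal D\big[(x-r)_+^2\big]=3\mathcal D\big[(r-x)_+^2\big]=-3L_2^-(2+r).
$$

Integrating, and applying Claim 6 and (11),

$$
K(r)=L_3^+(y_0^+)+L_3^-(y_0^-)-L_3^-(2+r)\ge2\max(-\chi^+,0)-2\max(\chi^-,0)\ge0.
$$

Finally, $f(x)=f(0)+xg(x)$, where

$$
g(x)=\int_0^1f'(\theta x)\,d\theta=\int_0^14\theta^3(x-t/\theta)_+^3\,d\theta.
$$

The derivative of $\mathbb Ef(Z_1+Z_2)$ is therefore $\frac12\mathcal Dg=2\int_0^1\theta^3K(t/\theta)\,d\theta\ge0$. ∎

**All summands.** Let $\omega_i=(1-\mathbb EX_i^2,\ \mathbb EX_i^3)$. If $X_i$ has variance $1$, it is a uniform sign and $\omega_i=(0,0)$. Otherwise $\omega_i\in\Omega$ by Proposition 5. The average of the $\omega_i$ lies in $\Omega$, so $|b|\le s$.

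Fix $f$ as in Claim 7. Apply Proposition 5 to one summand at a time, conditionally on the others. This shows that replacing the $X_i$ by independent variables $Z(\omega_i)$ does not decrease $\mathbb Ef(S)$.

Now maximize $\mathbb Ef(\sum_iZ(\omega_i'))$ over the compact set of tuples in $\Omega^n$ with $\sum_i\omega_i'=\sum_i\omega_i$. Among the maximizers, choose one with the least $\sum_i|\omega_i'|^2$. If two of its points differed, averaging them would lower this sum. By Claim 7, applied conditionally on the remaining summands, the new tuple would still be a maximizer. So all the points are equal, which proves (2) for $p=4$.

For $p>4$, (2) follows from

$$
x_+^p=C_p\int_0^\infty(x-r)_+^4\,r^{p-5}\,dr,\qquad C_p>0. \tag{13}
$$

**Equality.** Let $D(r)=\mathbb E(|T_b|-r)_+^4-\mathbb E(|S|-r)_+^4$ for $r\ge0$. This function is continuous, and it is nonnegative by (2). If $\mathbb E|S|^p=\mathbb E|T_b|^p$, then $D(0)=0$: this is immediate for $p=4$ and follows from (13) for $p>4$. Expanding the fourth moments gives

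$$
D(0)=\sum_i\mathbb E\big[(1-X_i^2)(X_i+b)^2\big]+3\sum_i(\mathbb EX_i^2-s)^2.
$$

Hence every $X_i$ is supported on $\{-1,-b,1\}$ and has mean $0$ and variance $s$. These conditions determine the law $Z_{s,b}$. ∎

### 3.2 Proof of Proposition 3

Fix $0<b\le s$, and put $u=1-s$ and $N=n-1$.

#### Part (i)

The hypothesis is equivalent to $(d-4)u\le3s$. Define

$$
W=ub^2\sum_{j\ge1}\frac{H_jz^{2j+2}}{(2j+2)!},\qquad \phi_t=G+(1-t^2)W+tO\quad(0\le t\le1).
$$

By (5), $\phi_0$ is the moment series of $Z_{s,0}$, while $\phi_1=\phi$. Every $\phi_t$ has nonnegative coefficients.

We first show that

$$
O^2\preceq\frac{2u}{3s}\,W\cdot zG'. \tag{14}
$$

Expand both products as sums over $i,j\ge1$, with the term $(i,j)$ of degree $2i+2j+2$. By (6), the ratio of the right term to the left term is

$$
\frac2{3s}\cdot\frac{m_{2j}}{H_j}\cdot\frac{2j(2j+1)}{2i+2}\ge\frac{2(2j+1)}{3(i+1)}.
$$

The ratios for $(i,j)$ and $(j,i)$ have product at least $1$, so their average is at least $1$. The left terms are symmetric in $i$ and $j$, and (14) follows.

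The odd part of $\phi_t^N$ is $\preceq NtO\phi_t^{N-1}$, and $zG'\preceq z\phi_t'$. Consequently,

$$
\langle O\phi_t^N\rangle\le Nt\langle O^2\phi_t^{N-1}\rangle
\le\frac{2ut}{3s}\big\langle W\,z(\phi_t^N)'\big\rangle
\le\frac{2ut(d-4)}{3s}\big\langle W(\phi_t^N-1)\big\rangle
\le2t\big\langle W(\phi_t^N-1)\big\rangle.
$$

The third inequality holds because $W$ starts in degree $4$. For $t>0$ we conclude that

$$
\frac{\partial}{\partial t}\langle\phi_t^n\rangle=n\big\langle(O-2tW)\phi_t^N\big\rangle\le-2nt\langle W\rangle<0.
$$

By (7), $F(b)<F(0)$. ∎

#### Part (ii)

The hypothesis forces $6\le d\le n$. By (5), $\partial\phi/\partial b=u(\alpha-\beta)$, where

$$
\alpha=\sum_{j\ge1}\frac{\alpha_jz^{2j+1}}{(2j+1)!},\qquad \alpha_j=\sum_{i=0}^{j-1}(2i+1)b^{2i},
$$

$$
\beta=\sum_{j\ge1}\frac{\beta_jz^{2j+2}}{(2j+2)!},\qquad \beta_j=\sum_{i=0}^{j-1}(2i+2)b^{2i+1}.
$$

We must prove that $\langle\beta\phi^N\rangle<\langle\alpha\phi^N\rangle$.

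Termwise comparison gives $\beta_j\le2b\alpha_j$. For $j\ge2$ we have $\beta_j-\beta_{j-1}=2jb^{2j-1}$ and $\beta_{j-1}\ge j(j-1)b^{2j-1}$, so $(j-1)\beta_j\le(j+1)\beta_{j-1}$. These bounds imply

$$
\beta\preceq\frac b2z\alpha,\qquad z\beta'-4\beta\preceq2bz\alpha,\qquad z\beta'-4\beta\preceq\frac15z^2\beta\preceq\frac b{10}z^3\alpha. \tag{15}
$$

Write $\phi^N=\sum_r\Phi_r$, where $\Phi_r=\binom NrO^rG^{N-r}$ for $r\le N$ and $\Phi_r=0$ for $r>N$. Put $\varepsilon=d/(4n)\le1/4$.

Call $\mathbf j\in\{0,2,3,4,\dots\}^N$ a *pattern*. Its weight is $c(\mathbf j)=\prod_lc_{j_l}$, where $c_j=m_j/j!$. Then $[z^m]\Phi_r$ is the total weight of the patterns with sum $m$ and exactly $r$ odd entries.

**Claim 8.** *For even $r\ge2$,*

$$
\langle\beta\Phi_r\rangle\le(1-\varepsilon)\langle\alpha\Phi_{r+1}\rangle+\varepsilon\langle\alpha\Phi_{r-1}\rangle.
$$

*Proof.* By (15), it suffices to show for even $m\le d-4$ that

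$$
\frac b2[z^m]\Phi_r\le(1-\varepsilon)[z^{m+1}]\Phi_{r+1}+\varepsilon[z^{m+1}]\Phi_{r-1}. \tag{16}
$$

Set $\gamma(j)=2c_{j+1}/(bc_j)$ for even $j\ge2$, and $\gamma(j)=0$ otherwise. By (6),

$$
\gamma(2i)=\frac{2uH_i}{(2i+1)m_{2i}}\le\frac us.
$$

Let $y(\mathbf j)=\sum_l\gamma(j_l)$. Below, $\mathbf j$ ranges over the patterns with sum $m$ and $r$ odd entries.

First, increase a positive even entry of $\mathbf j$ by one. Every pattern with sum $m+1$ and $r+1$ odd entries arises in exactly $r+1$ ways. Thus

$$
[z^{m+1}]\Phi_{r+1}=\frac b2\sum_{\mathbf j}c(\mathbf j)\frac{y(\mathbf j)}{r+1}. \tag{17}
$$

Second, decrease an odd entry $j_l$ by one and change a zero entry $j_{l'}$ to $2$. There are $r$ choices of $l$ and at least $N-m/2\ge n/2$ choices of $l'$. The resulting pattern $\mathbf j^*$ has sum $m+1$ and $r-1$ odd entries. Since $c_2=s/2$, it satisfies $c(\mathbf j^*)\gamma(j_l^*)=(s/b)\,c(\mathbf j)$. Assign to this move the amount

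$$
c(\mathbf j^*)\frac{\gamma(j_l^*)}{\sum_{i\ne l'}\gamma(j_i^*)}
=\frac{(s/b)\,c(\mathbf j)}{y(\mathbf j)+\gamma(j_l^*)}
\ge\frac{s^2c(\mathbf j)}{b\,(s\,y(\mathbf j)+u)}
\ge\frac{b\,c(\mathbf j)}{\max(y(\mathbf j),1)}.
$$

A move is determined by $(\mathbf j^*,l,l')$. For fixed $\mathbf j^*$ and $l'$, the amounts sum over $l$ to at most $c(\mathbf j^*)$. Also, $\mathbf j^*$ has at most $d/2$ entries equal to $2$. Summing over all moves gives

$$
\frac d2\,[z^{m+1}]\Phi_{r-1}\ge\frac{nrb}2\sum_{\mathbf j}\frac{c(\mathbf j)}{\max(y(\mathbf j),1)}. \tag{18}
$$

By (17) and (18), inequality (16) follows once we know that

$$
\frac{3y}{4(r+1)}+\frac r{2\max(y,1)}\ge1\qquad\text{for all }y\ge0.
$$

For $y\le1$ the second term suffices. For $y\ge1$ the left side is at least $2\sqrt{3r/(8(r+1))}\ge1$. ∎

**Claim 9.** $\langle\beta\Phi_0\rangle<(1-\varepsilon)\langle\alpha\Phi_1\rangle$.

*Proof.* Since $\langle zA'\rangle=d\langle A\rangle$ for any series $A$,

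$$
(d-4)\langle\beta G^N\rangle=\Big\langle\big[(z\beta'-4\beta)G+N\beta\,zG'\big]G^{N-1}\Big\rangle.
$$

By (15) and $G\preceq1+\frac12zG'$, the expression in square brackets is

$$
\preceq\alpha\Big(\frac b{10}z^3+\frac{(N+2)b}2z^2G'\Big).
$$

From (6) we get $ubz^3\preceq6O$ and $ubz^2G'\preceq s(6+z^2)O$. Therefore

$$
u(d-4)\langle\beta\Phi_0\rangle\le\Big\langle\alpha O\,G^{N-1}\Big(\frac35+3s(N+2)+\frac{(N+2)s}2z^2\Big)\Big\rangle. \tag{19}
$$

To bound the term with $z^2$, let $g_i=[z^{2i}]G^{N-1}$. This is the total weight of the patterns of length $N-1$ with even entries and sum $2i$. Such a pattern with sum $2i-2$ has at least $N-i$ zeros. Changing one zero to $2$ multiplies the weight by $s/2$, and each resulting pattern arises at most $i$ times. For $2\le2i\le d-6$, using $d\le N+1$, we obtain

$$
\frac s2\,g_{i-1}\le\frac i{N-i}\,g_i\le\frac{d-6}{N+2}\,g_i.
$$

The series $\alpha O$ starts in degree $6$, so no larger $i$ occurs in (19). We may therefore replace $\frac{(N+2)s}2z^2$ there by $d-6$. Since $\Phi_1=NOG^{N-1}$ and $6\le d\le n$,

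$$
u(d-4)\langle\beta\Phi_0\rangle\le\Big(3s+\frac{d+3/5}{n-1}\Big)\langle\alpha\Phi_1\rangle\le\Big(3s+\frac{d+2}n\Big)\langle\alpha\Phi_1\rangle.
$$

On the other hand, the hypothesis gives $u(d-4)-3s=(d-1)u-3\ge3(d-1)/n$, and also $ds\le d-3$. Hence

$$
(1-\varepsilon)u(d-4)\ge3s-\frac{3(d-3)}{4n}+\frac{9(d-1)}{4n}=3s+\frac{3d}{2n}>3s+\frac{d+2}n.
$$

As $\langle\alpha\Phi_1\rangle>0$, the claim follows. ∎

By parity, only even $r$ contribute to $\langle\beta\phi^N\rangle$, and only odd $r$ contribute to $\langle\alpha\phi^N\rangle$. Add Claim 9 to the inequalities of Claim 8 for all even $r\ge2$. Each odd index receives total coefficient $(1-\varepsilon)+\varepsilon=1$. Thus $\langle\beta\phi^N\rangle<\langle\alpha\phi^N\rangle$, and $F'(b)>0$. ∎

### 3.3 Proof of Theorem 1

Center the summands. Each monomial in the expansion of $S^d$ involves at most $d\le k$ of them. So $\mathbb ES^d$ depends only on their marginal laws, and we may take them independent.

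The next argument works for any real $p\ge4$, so it also proves the statement in Section 1.4.3. Let $s'\le s$ be the actual average variance. By Lemma 2, for some $|b|\le s'$, replacing every summand by $Z_{s',b}$ does not decrease $\mathbb E|S|^p$. The increase is strict unless all summands already have that law.

If $s'<s$, then (4) gives, for strictly convex $g$,

$$
\mathbb Eg(Z_{s,b})-\mathbb Eg(Z_{s',b})=(s-s')\,g[-1,-b,1]>0.
$$

Replacing the summands one at a time by $Z_{s,b}$ therefore strictly increases the moment.

Finally, $T_{-b}$ has the law of $-T_b$, and independent copies of $Z_{s,b}$ satisfy (a) and (b). This proves (1) and the description of the maximizers.

Parts (i) and (ii) follow from Proposition 3. For the formula in (ii), note that $T_s$ has the law of $(1+s)\,\mathrm{Binom}\big(n,\frac s{1+s}\big)-ns$. ∎

### 3.4 Proofs of the Remaining Applications

**Sixth moment.** The multinomial expansion gives

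$$
\mathbb ET_b^6=nm_6+15n(n-1)sm_4+10n(n-1)m_3^2+15n(n-1)(n-2)s^3.
$$

Substituting (5), we get $\mathbb ET_b^6=\mathbb ET_0^6+nu\,b^2(\tau-b^2)$. Maximizing over $b^2\in[0,s^2]$ gives the formula of Section 1.4.1.

**Gaussian bound.** If $s\ge\frac{d-4}{d-1}$, then $\mathcal M=\mathbb ET_0^d$ by Theorem 1(i). If also $s\ge\frac13$, then $\mathbb EZ_{s,0}^{2j}=s\le(2j-1)!!\,s^j$ for all $j\ge1$, and the odd moments vanish. The multinomial expansion of $\mathbb ET_0^d$ is thus termwise at most the expansion for Gaussian summands of variance $s$.

**First correction.** The third and fourth cumulants of $Z_{s,b}$ are $\kappa_3=ub$ and $\kappa_4=s-3s^2-ub^2$. In the moment–cumulant formula for $T_b$, the leading term comes from pairings. The next term comes from partitions with one block of size four or two blocks of size three, all other blocks being pairs. Uniformly in $b$,

$$
\frac{\mathbb ET_b^d}{(d-1)!!\,(ns)^{d/2}}=1+\frac{d(d-2)}{72\,ns^3}\big(3s\kappa_4+(d-4)\kappa_3^2\big)+O(n^{-2}).
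$$

Here $3s\kappa_4+(d-4)\kappa_3^2=3s^2-9s^3+ub^2\big((d-1)u-3\big)$. Maximizing over $b^2\le s^2$ gives the expansion of Section 1.4.2. ∎

## 4 Conclusion

Under the constraints (a) and (b), the largest even central moment of order $4\le d\le k$ is attained only by identically distributed centered summands with at most three values. For $d\le n$, we identified the extremal law explicitly outside an interval of variances of length at most $3/n$. Inside that interval it is found by maximizing one explicit polynomial, and for $d=6$ the optimum can be neither binomial nor symmetric.
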